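# When Adaptive Sampling Helps Reachability: Exact Horizon Exponents and a Gap from Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based reachability methods often choose new initial states after inspecting earlier trajectories. We ask whether this feedback can lower the exponential growth rate of the sample size in the horizon, relative to the best choice of initial states made in advance. The initial set is known. The vector field is unknown, has a Lipschitz Jacobian, and expands $k$-dimensional volumes at rate at most $\mu_1+\dots+\mu_k$, where $\mu_1\ge\dots\ge\mu_n$ and $\mu_1>0$. For polytopes, ellipsoids and other piecewise smooth convex bodies, Hausdorff recovery has minimax sample complexity $e^{\gamma T+o(T)}$, with
$$\gamma_{\rm fix}=\max\Big\{\sum_{i<n}\mu_i^+,\ \sum_{i>1}\max\{\mu_i,\tfrac{\mu_1}2\}\Big\},\qquad \gamma_{\rm ad}=\max\Big\{\sum_{i<n}\mu_i^+,\ (n-1)\tfrac{\mu_1}2\Big\}$$
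for fixed and adaptive designs, respectively. Feedback therefore never changes the exponent for $n\le4$, and can change it for every $n\ge5$. It saves at most one third of the exponent, and Hamiltonian systems with many degrees of freedom approach this limit.

## I. Introduction

A simulator is often the only usable description of a closed-loop system, and its reachable set must then be estimated from finitely many trajectories. Liu, Tabbara, Sibai and Mallada [1], [2] showed that recovery in Hausdorff distance from independent endpoints costs about $e^{n\mu T}$ samples, where $\mu$ is a one-sided Lipschitz constant. Their hard instances share the dynamics and differ in the initial set. For a known initial set, Lew et al. [3], [4] bound the error relative to the convex hull of the reachable set in terms of a cover of the initial boundary. With the worst-case derivative bounds of a flow, their estimates require about $e^{(n-1)\mu T}$ samples.

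Adversarial schemes [5] try to reduce this cost by moving initial states in response to the observed endpoints. In the experiments of [1], [2], they improve on uniform sampling but still deteriorate with dimension. That comparison mixes two effects. An adversarial scheme puts samples in better places, which might also be done in advance, and it uses feedback. We isolate the second effect: *for which dynamics does feedback give an exponential advantage over every fixed design?*

For linear approximation problems on convex symmetric classes, deterministic adaptive methods gain at most a factor of two in worst-case error [6]. Reachability is a nonlinear problem, and the answer turns out to depend on all the expansion rates. To our knowledge, neither exponent in the abstract has been determined before.

**Contributions.**

- **Fixed designs.** We determine the optimal exponent $\gamma_{\rm fix}$. It is attained by independent sampling on the boundary faces of all dimensions, with a law that does not depend on the dynamics or the horizon.
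- **Adaptive designs.** We determine the optimal exponent $\gamma_{\rm ad}$ and give a scheme that comes within $O(1/B)$ of it in $B$ rounds.
- **Unavoidability.** The lower bounds hold for a single known initial set and for estimators that see entire trajectories.
- **The gap.** We characterize when $\gamma_{\rm fix}>\gamma_{\rm ad}$. Both exponents are strictly below $(n-1)\mu_1$ unless $\mu_1=\dots=\mu_{n-1}$, and they concern the reachable set itself.

Several ingredients are borrowed. The volume bounds come from compound matrices [7], [8], and the covering estimate follows Douady and Oesterlé [9]. The adaptive scheme uses barycentric spanners [10]. Reduction to the boundary is familiar in reachability [11], and the lower bounds adapt the hidden-tip coupling of [1].

The main new tool is Lemma 1. It is in the spirit of Yomdin's reparametrizations [12], but it gives a lower bound on the volume of a chart through *every* point. Its proof uses the inverse function theorem on a space of orbits, as in stable manifold theory [13], with weights chosen by a fixed-point equation.

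**Notation.** Norms are Euclidean, $a^+=\max\{a,0\}$, and $\mathcal B_r(x)$ is a closed ball, with $\mathcal B_r=\mathcal B_r(0)$. The Hausdorff distance is $d_H$, and $\mathcal N(A,b)$ is the least number of balls of radius $b$ that cover $A$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the problem family and on the initial set with its patches.

## II. Preliminaries and Problem Statement

Consider $\dot x=F(x)$ on $\mathbb R^n$, $n\ge2$, with flow $\varphi_t$ and reachable set $S_T=\varphi_T(S_0)$. Horizons $T$ are positive integers, $r\in(0,1]$ is the accuracy, and $\delta\in(0,\frac12)$ is the failure probability.

**Definition 1 (Problem family).** Fix $M>0$ and $\mu_1\ge\dots\ge\mu_n$ with $\mu:=\mu_1>0$. The family $\mathscr F$ consists of the $C^1$ fields $F$ such that:

1. $DF$ is $M$-Lipschitz;
2. for all $x$ and $k$, the $k$ largest eigenvalues of $\frac12(DF(x)+DF(x)^\top)$ sum to at most $\mu_1+\dots+\mu_k$.

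The case $k=1$ says that $\mu$ is a one-sided Lipschitz constant. If all $\mu_i$ equal $\mu$, the other cases add nothing.

**Assumption 1 (Boundary patches).** $S_0$ is compact with nonempty interior. There are finitely many maps $\psi:\mathbb R^{n-1}\to\mathbb R^n$ with bounded Lipschitz derivatives whose images $\psi([0,1]^{n-1})$ lie in $S_0$ and cover $\partial S_0$.

**Assumption 2 (Convexity).** $S_0$ is a convex body whose boundary is $C^\infty$ near at least one point.

The upper bounds use only Assumption 1, and the lower bounds only Assumption 2. Full-dimensional convex polytopes and ellipsoids satisfy both.

A *scheme* chooses $X_1,\dots,X_N\in S_0$, possibly at random, observes their trajectories on $[0,T]$, and returns a closed set $\widehat S$. It knows everything except $F$. It is *fixed* if all $X_i$ are chosen before any observation, and *adaptive* if each may depend on the earlier trajectories. It *succeeds* if
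$$\mathbb P\big(d_H(\widehat S,S_T)\le r\big)\ge1-\delta\qquad\text{for every }F\in\mathscr F .$$
Let $N_{\rm fix}(T)$ and $N_{\rm ad}(T)$ be the smallest budgets of successful schemes of the two kinds.

The results involve a stretching rate, a bump rate and a tip rate:
$$\gamma_{\rm s}=\sum_{i=1}^{n-1}\mu_i^+,\qquad \gamma_{\rm b}=\frac{(n-1)\mu}2,\qquad \gamma_{\rm t}=\sum_{i=2}^n\max\Big\{\mu_i,\frac\mu2\Big\}\ \ge\gamma_{\rm b}.$$
Set $\gamma_{\rm fix}=\max\{\gamma_{\rm s},\gamma_{\rm t}\}$ and $\gamma_{\rm ad}=\max\{\gamma_{\rm s},\gamma_{\rm b}\}$.

Each rate counts places where a change of the field can escape observation. A late change can sit in any of $e^{\gamma_{\rm s}T}$ unit cells of the stretched boundary. An early bump of width $w$ can have height $w^2$, which grows to order one when $w=e^{-\mu T/2}$. This gives $e^{\gamma_{\rm b}T}$ places. Finally, the flow can pull a tip out of the boundary at any of $e^{\gamma_{\rm t}T}$ places, and a late change can act on that tip alone. Only this last mechanism is defeated by feedback, because other trajectories reveal where the tip comes from.

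## III. Reachable Set Approximation with and without Feedback

### A. Local Charts and Covers under Flow Distortion

A Taylor bound makes $\varphi_t$ nearly affine on pieces of a hypersurface of area about $e^{-(n-1)\mu t}$. Curved charts can be exponentially larger.

**Lemma 1 (A large chart through every point).** Let $F\in\mathscr F$ and $1\le k\le n-1$. Let $\psi:\mathbb R^k\to\mathbb R^n$ be a patch restricted to the affine hull of a $k$-face of the cube. Fix $z_0\in\mathbb R^k$ and an integer $t\ge0$, and put $m=t+1$. There are an injective $C^1$ map $\Xi:\mathcal B_{c/m^2}\subset\mathbb R^k\to\mathbb R^k$ with $\Xi(0)=z_0$, and a linear map $\ell$ with $\|\ell\|\le1$, such that
$$|\det D\Xi(\zeta)|\ge c\,m^{-n/2}e^{-\gamma_{\rm fix}t},\tag{1}$$
$$\big\|\varphi_t(\psi(\Xi(\zeta)))-\varphi_t(\psi(z_0))-\ell\zeta\big\|\le Cm\|\zeta\|^2\le\|\zeta\|.\tag{2}$$

*Proof.* See Appendix B.

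Our fixed design samples these charts without knowing where they are. The adaptive design only has to cover the image of the boundary.

**Lemma 2 (Covering the propagated boundary).** Under Assumption 1, for $F\in\mathscr F$, $\tau>0$, $0<b\le e^{-2\mu\tau}$ and integers $j\ge0$,
$$\mathcal N\big(\varphi_{j\tau}(\partial S_0),b\big)\le C^{j+1}e^{\gamma_{\rm s}j\tau}\,b^{1-n}.$$

*Proof.* See Appendix A.

### B. Sample Complexity Bounds

Define the *face law* $P_\partial$ as follows. Draw a uniform point of $[-1,2]^{n-1}$, clip each coordinate to $[0,1]$, and apply a uniformly chosen patch. Clipping gives positive probability to every face of the cube, including the cube itself and its vertices.

**Theorem 1 (Upper bound for fixed designs).** Under Assumption 1, there is a successful scheme that uses $N$ independent samples from $P_\partial$ whenever
$$N\ge C\,T^{3n}\,r^{-(n-1)/2}\,e^{\gamma_{\rm fix}T}\log\frac2{r\delta}.$$

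**Corollary 1 (Endpoint cloud).** Suppose also that $\mu_n\le0$, and sample independently from $\frac12P_\partial+\frac12\mathrm{Unif}(S_0)$. Then the set of endpoints is itself a successful estimate whenever $N\ge CT^{3n}r^{-n}e^{\gamma_{\rm fix}T}\log\frac2{r\delta}$.

*Proofs.* See Appendix C.

**Theorem 2 (Upper bound for adaptive designs).** Under Assumption 1, for every integer $B\ge1$ there is a deterministic successful scheme that simulates in $B$ rounds and uses
$$N\le C^B\,r^{-(n-1)/2}\exp\Big[\Big(\gamma_{\rm ad}+\frac{3\gamma_{\rm b}}B\Big)T\Big]$$
trajectories.

*Proof.* See Appendix D.

**Theorem 3 (Minimax lower bounds).** Under Assumption 2, for fixed $r$ and $\delta$,
$$\liminf_{T\to\infty}\frac{\log N_{\rm fix}(T)}T\ge\gamma_{\rm fix},\qquad \liminf_{T\to\infty}\frac{\log N_{\rm ad}(T)}T\ge\gamma_{\rm ad}.$$

*Proof.* See Appendix E.

**Corollary 2 (The value of feedback).** Under Assumptions 1 and 2,
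$$N_{\rm fix}(T)=e^{\gamma_{\rm fix}T+o(T)},\qquad N_{\rm ad}(T)=e^{\gamma_{\rm ad}T+o(T)},$$
and $\frac23\gamma_{\rm fix}\le\gamma_{\rm ad}\le\gamma_{\rm fix}$. The exponents differ if and only if
$$\mu_2>\frac\mu2\qquad\text{and}\qquad\sum_{i=3}^{n-1}\Big(\frac\mu2-\mu_i^+\Big)^+>\frac\mu2.\tag{3}$$
Condition (3) can be met exactly when $n\ge5$.

*Proof.* The asymptotics follow from Theorems 1–3 with $B=\lceil\sqrt T\rceil$. Since $(\mu_i-\mu/2)^+\le\mu_i^+/2$, we have $\gamma_{\rm t}\le\gamma_{\rm b}+\gamma_{\rm s}/2$, which gives the factor $\frac23$.

The exponents differ exactly when $\gamma_{\rm t}>\gamma_{\rm b}$ and $\gamma_{\rm t}>\gamma_{\rm s}$. The first inequality means $\mu_2>\mu/2$. If $\mu_n\ge\mu/2$, the second inequality and (3) both fail. Otherwise
$$\gamma_{\rm t}-\gamma_{\rm s}=\sum_{i=2}^{n-1}(\mu/2-\mu_i^+)^+-\mu/2,$$
which gives (3). Each summand in (3) is at most $\mu/2$, so at least two are needed. For $n\ge5$, the rates $(\mu,\mu,0,\dots,0)$ satisfy (3). ∎

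**Remark 1 (Scope).** The bounds count simulations, and we make no claim about running time. Constants may grow quickly with $n$. As in [1], the family does not bound $\|F\|$. Our hard instances depend on $T$, and those for the adaptive bound use a large drift as a clock.

## IV. Examples

Table I evaluates the exponents in units of $\mu$. The bound of [1] gives $n$ in every row.

*Table I. Exact horizon exponents.*

| Rates $\mu_i/\mu$ | Fixed | Adaptive |
|---|---|---|
| $(1,\dots,1)$ | $n-1$ | $n-1$ |
| $(1,0,\dots,0)$, $n\ge3$ | $(n-1)/2$ | $(n-1)/2$ |
| $(1,1,0,0,0)$ | $5/2$ | $2$ |
| $d$ rates $1$ and $d$ rates $-1$, $d\ge2$ | $3d/2-1$ | $d$ |

The last row remains exact if the field is known to be Hamiltonian, a structure suggested in [2] as a possible source of savings.

**Corollary 3 (Hamiltonian systems).** Let $S_0\subset\mathbb R^{2d}$ be a full-dimensional convex polytope. Replace $\mathscr F$ by the Hamiltonian fields with one-sided Lipschitz constant $\mu$ and $M$-Lipschitz Jacobian. The fixed and adaptive exponents are $\max\{d,\frac{3d}2-1\}\mu$ and $d\mu$. They differ exactly when $d\ge3$.

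*Proof.* See Appendix F.

## V. Conclusions and Open Problems

We have determined the horizon exponent of black-box reachability with and without feedback. Up to dimension four, careful placement of the samples achieves the same exponent as any adaptive scheme. From dimension five on, feedback gives an exponential gain when at least two directions expand quickly and enough others expand slowly. A number of rounds independent of the horizon then beats every fixed design.

Three questions remain open: the exact exponent with $B\ge2$ rounds, the adaptive exponent when only endpoints are observed, and the exponents under a uniform bound on the speed.

## References

[1] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

[2] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

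[3] T. Lew, L. Janson, R. Bonalli, and M. Pavone, "A simple and efficient sampling-based algorithm for general reachability analysis," *L4DC*, 2022.

[4] T. Lew, R. Bonalli, L. Janson, and M. Pavone, "Estimating the convex hull of the image of a set with smooth boundary: Error bounds and applications," arXiv:2302.13970.

[5] T. Lew and M. Pavone, "Sampling-based reachability analysis: A random set theory approach with adversarial sampling," arXiv:2008.10180.

[6] E. Novak, "On the power of adaption," *J. Complexity*, vol. 12, 1996.

[7] J. S. Muldowney, "Compound matrices and ordinary differential equations," *Rocky Mountain J. Math.*, vol. 20, 1990.

[8] C. Wu, I. Kanevskiy, and M. Margaliot, "$k$-contraction: Theory and applications," arXiv:2008.10321.

[9] A. Douady and J. Oesterlé, "Dimension de Hausdorff des attracteurs," *C. R. Acad. Sci. Paris*, vol. 290, 1980.

[10] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

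[11] B. Xue, A. Easwaran, N.-J. Cho, and M. Fränzle, "Reach-avoid verification for nonlinear systems based on boundary analysis," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[12] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[13] M. C. Irwin, "On the stable manifold theorem," *Bull. London Math. Soc.*, vol. 2, 1970.

## Appendix: Proofs for Sections III and IV

### A. Flow Bounds

For $F\in\mathscr F$ and $t\ge0$, the map $\varphi_t$ is defined on $\mathbb R^n$, injective and $C^1$, with $\det D\varphi_t>0$. The product of the $k$ largest singular values of $D\varphi_t$ is at most $e^{t(\mu_1+\dots+\mu_k)}$ [7], [8, (17) and Prop. 5]. In particular, $\varphi_t$ is $e^{\mu t}$-Lipschitz.

For a linear map $U$ with singular values $\sigma_i$, put
$$\Lambda(U)=\prod_i\max\{1,\sigma_i\}=\max_{k\ge0}\|\wedge^kU\|.$$
For every subspace $V$ and every $\theta\in\mathbb R$, it follows that
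$$\log\Lambda\big(e^{-\theta t}D\varphi_t|_V\big)\le t\sum_{i\le\dim V}(\mu_i-\theta)^+.\tag{4}$$
Variation of constants in the variational equation gives
$$\operatorname{Lip}(D\varphi_t)\le\int_0^te^{\mu(t-s)}Me^{2\mu s}\,ds\le Ce^{2\mu t}.\tag{5}$$

**Lemma 3 (The boundary suffices).** Let $\varphi,\varphi'$ be flows of fields in $\mathscr F$. If $\|\varphi_T-\varphi_T'\|\le r$ on $\partial S_0$, then $d_H(\varphi_T(S_0),\varphi_T'(S_0))\le r$.

*Proof.* Suppose $y=\varphi_T(x)$, with $x\in S_0$, is farther than $r$ from $\varphi_T'(S_0)$. The linear homotopy between the two maps then avoids $y$ on $\partial S_0$. So $x$ is interior, and the maps have the same Brouwer degree at $y$ on $\operatorname{int}S_0$. These degrees are $1$ and $0$, a contradiction. The other direction is symmetric. ∎

Fix a sequence $\mathscr F_0\subset\mathscr F$ that is dense for locally uniform convergence. By Grönwall's inequality, its flows approximate the flow of any $F\in\mathscr F$ at any finite set of points. The estimators of Theorems 1 and 2 return $\varphi'_T(S_0)$ for the first $F'\in\mathscr F_0$ that satisfies finitely many inequalities, so they are measurable.

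*Proof of Lemma 2.* Put $\nu=\mu_n^+$. By (5), the image under $\varphi_\tau$ of a ball of radius $\beta\le e^{-2\mu\tau}$ lies in a box with half-sides $(\sigma_i+C)\beta$, where $\sigma_i$ are the singular values of $D\varphi_\tau$ at the center. By (4), this box is covered by $C\exp[\tau\sum_i(\mu_i-\nu)^+]$ balls of radius $e^{\nu\tau}\beta$.

Cover $\partial S_0$ by $C\beta^{1-n}$ balls of radius $\beta=be^{-\nu j\tau}$ and apply this step $j$ times. The claim follows from $(n-1)\nu+\sum_i(\mu_i-\nu)^+=\gamma_{\rm s}$. ∎

### B. Charts

**Lemma 4 (Gram determinants).** Let $U_j:E_{j-1}\to E_j$, $1\le j\le m$, be linear maps between Euclidean spaces of dimension at most $n$. Put $\Phi_0=I$ and $\Phi_j=U_j\cdots U_1$. Then
$$\det\Big(\sum_{j=0}^m\Phi_j^\top\Phi_j\Big)^{1/2}\le(2nm)^{n/2}\prod_{j=1}^m\Lambda(U_j).$$

*Proof.* Stack the matrices $\Phi_j$ in orthonormal bases. By Cauchy–Binet, the determinant is a sum of at most $(2nm)^n$ squared minors. Each minor is a wedge product of rows $\Phi_j^\top e$ with $\|e\|=1$. Build this product from $j=m$ downward: wedge with the unit vectors chosen at level $j$, then, if $j\ge1$, apply an exterior power of $U_j^\top$. The first operation does not increase the norm, and the second multiplies it by at most $\Lambda(U_j)$. ∎

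*Proof of Lemma 1.* The deviations $v_0=z-z_0$ and $v_j=\varphi_{j-1}(\psi(z))-\varphi_{j-1}(\psi(z_0))$ satisfy
$$v_j=A_jv_{j-1}+Q_j(v_{j-1}),\qquad1\le j\le m.\tag{6}$$
Here $A_1=D\psi(z_0)$, and the other $A_j$ are values of $D\varphi_1$. For a constant $K\ge1$ we have $\|A_j\|\le K$, $Q_j(0)=0$ and $\|DQ_j(v)\|\le K\|v\|$.

On $\mathcal H=\mathbb R^k\times(\mathbb R^n)^m$ define $(\mathcal Lv)_j=v_j-A_jv_{j-1}$ and $\mathcal Q(v)_j=Q_j(v_{j-1})$. Then (6) reads $\mathcal Lv=\mathcal Q(v)$. The map $\mathcal L$ is onto $(\mathbb R^n)^m$ and has a $k$-dimensional kernel.

*Step 1: weights.* For $p\in\mathbb R^{m+1}$ let $\|v\|_p^2=\sum_{j=0}^me^{2p_j}\|v_j\|^2$. Let $\iota_je$ be the sequence with $e$ in position $j$ and zeros elsewhere, and set
$$R_j(p)=\max_{\|e\|=1}\ \min\{\|v\|_p:\mathcal Lv=\iota_je\}>0.$$
Each $\log R_j$ is $1$-Lipschitz in $p$ for the maximum norm. By the contraction principle, there is $p$ with
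$$p_m=0,\qquad p_{j-1}=\tfrac12\big(\log(R_j(p)/m)\big)^+\quad(1\le j\le m).\tag{7}$$
Fix this $p$. Then $R_j\le me^{2p_{j-1}}$, with equality if $p_{j-1}>0$.

For $1\le j<m$, the sequence whose only nonzero entry is $v_j=e$ has $\mathcal Lv=\iota_je-\iota_{j+1}A_{j+1}e$. Hence
$$R_j\le e^{p_j}+e^\mu R_{j+1}\le(m+1)e^{\mu+2p_j}.$$
Similarly $R_m\le1$. Therefore
$$p_{j-1}\le p_j+\frac\mu2+\frac1{2m}\qquad(1\le j\le m).\tag{8}$$

*Step 2: the chart.* Equip $\mathcal H$ with $\|\cdot\|_p$. Let $\mathcal L^\dagger$ be the minimum-norm right inverse of $\mathcal L$, and put $\Theta(v)=v-\mathcal L^\dagger\mathcal Q(v)$. By Cauchy–Schwarz,
$$\|(D\Theta(v)-I)h\|_p\le K\sum_jR_j\|v_{j-1}\|\,\|h_{j-1}\|\le mK\|v\|_p\|h\|_p.$$
On the ball of radius $1/(4nKm^2)$ we thus have $\|D\Theta-I\|\le1/(4nm)$. Since $\dim\mathcal H\le2nm$, also $|\det D\Theta|\le2$ there. The map $\Theta$ has a $C^1$ inverse on the open ball of half that radius, and
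$$\|\Theta^{-1}\zeta-\zeta\|_p\le2mK\|\zeta\|_p^2 .$$

Since $\mathcal L\Theta=\mathcal L-\mathcal Q$, the sequence $\Theta^{-1}\zeta$ solves (6) whenever $\zeta\in\ker\mathcal L$. Identify $\ker\mathcal L$ isometrically with $\mathbb R^k$ and set
$$\Xi(\zeta)=z_0+(\Theta^{-1}\zeta)_0,\qquad\ell\zeta=\zeta_m.$$
A solution of (6) is determined by $v_0$, so $\Xi$ is injective. Since $p_m=0$, we obtain $\|\ell\|\le1$ and (2).

The map $v\mapsto(v_0,\mathcal Lv-\mathcal Q(v))$ has a unit triangular derivative. Its composition with $\Theta^{-1}$ is $\zeta\mapsto((\Theta^{-1}\zeta)_0,\mathcal L\zeta)$. At points of $\ker\mathcal L$, the derivative of this composition is block triangular, with diagonal blocks $D\Xi$ and $\mathcal L|_{(\ker\mathcal L)^\perp}$. Hence $\det D\Xi(\zeta)\cdot\det D\Theta(\Theta^{-1}\zeta)$ is constant, and
$$|\det D\Xi(\zeta)|\ge\tfrac12|\det D\Xi(0)|=\tfrac12(\det\Gamma)^{-1/2}.\tag{9}$$
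Here $\Gamma$ is the matrix of the quadratic form $v_0\mapsto\|v\|_p^2$ on solutions of $\mathcal Lv=0$.

*Step 3: the determinant.* Put $\theta_*=\mu_n^+/2$ and define
$$\bar p_m=0,\qquad\bar p_{j-1}=\max\{p_{j-1},\bar p_j+\theta_*\},\qquad\theta_j=\bar p_{j-1}-\bar p_j.$$
Then $\bar p\ge p$, and (8) gives $\theta_*\le\theta_j\le\mu/2+1/(2m)$. Let $s$ be the first index with $\bar p_s=p_s$, and put $P=p_s$. Then $\theta_j=\theta_*$ for $j\le s$, and $P=\sum_{j>s}\theta_j$. Let $V_0=\mathbb R^k$ and $V_j=A_jV_{j-1}$.

Suppose first that $P>0$, so that $s<m$ and $R_{s+1}=me^{2P}$. Choose a unit vector $e$ attaining $R_{s+1}$. Parametrize the solutions of $\mathcal Lv=\sigma\,\iota_{s+1}e$ by $(v_0,\sigma)\in\mathbb R^{k+1}$, and let $\widetilde\Gamma$ be the matrix of $\|v\|_p^2$ in these parameters. The Schur complement formula gives
$$\det\widetilde\Gamma=R_{s+1}^2\det\Gamma\ \ge\ e^{4P}\det\Gamma.\tag{10}$$

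To bound the left side, set $y_j=(e^{\bar p_j}v_j,e^P\sigma)\in V_j\times\mathbb R$ for $j\le s$, and $y_j=e^{\bar p_j}v_j\in\mathbb R^n$ for $j>s$. Then $\|v\|_p^2\le\sum_j\|y_j\|^2$ and $y_j=U_jy_{j-1}$, where
$$U_j=\begin{cases}\operatorname{diag}(e^{-\theta_*}A_j|_{V_{j-1}},\,1),&j\le s,\\ e^{-\theta_j}\,[\,A_j|_{V_s}\ \ e\,],&j=s+1,\\ e^{-\theta_j}A_j,&j>s+1.\end{cases}$$
The map $(v_0,\sigma)\mapsto y_0$ has determinant $e^{ks\theta_*+(k+1)P}$. Bound $\Lambda(U_1)$ and $\Lambda(U_{s+1})$ by constants, and the other $\Lambda(U_j)$ by (4). Lemma 4 and (10) yield
$$\tfrac12\log\det\Gamma\le\log(Cm^{n/2})+s\sum_{i\le k}\max\{\mu_i,\theta_*\}+\sum_{j>s}\Big[(k-1)\theta_j+\sum_{i=1}^n(\mu_i-\theta_j)^+\Big].\tag{11}$$
If $P=0$, every $\theta_j$ equals $\theta_*$. Lemma 4 applied to $y_j=e^{\bar p_j}v_j\in V_j$ then gives (11) with $s=m$.

In (11), $\sum_{i\le k}\max\{\mu_i,\theta_*\}=\sum_{i\le k}\mu_i^+\le\gamma_{\rm s}$. Each bracket is at most $q(\theta_j)$, where
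$$q(\theta)=(n-2)\theta+\sum_{i=1}^n(\mu_i-\theta)^+.$$
This function is convex and $n$-Lipschitz, with $q(\theta_*)=\gamma_{\rm s}$ and $q(\mu/2)=\gamma_{\rm t}$. Hence $q(\theta_j)\le\gamma_{\rm fix}+n/(2m)$. Thus $(\det\Gamma)^{1/2}\le Cm^{n/2}e^{\gamma_{\rm fix}m}$, and (9) proves (1). ∎

### C. Upper Bound for Fixed Designs

*Proof of Theorem 1.* For $t=0,\dots,T-1$ put $\eta_t=c_1T^{-2}\sqrt r\,e^{-\mu(T-t)/2}$, with $c_1$ small. The estimator selects $F'\in\mathscr F_0$ such that $g=\varphi_1'-\varphi_1$ satisfies
$$\|g(\varphi_t(X_i))\|\le\eta_0^2\qquad\text{for all }i\text{ and all }t=0,\dots,T-1.$$
This condition can be checked from the observed trajectories.

*Sampling.* In each face of the cube take an $\eta_0^2$-net of at most $C\eta_0^{-2(n-1)}$ points. For each patch, each $t$, and each net point $z_0$ of a $k$-face with $k\ge1$, take the chart of Lemma 1. Split $\mathcal B_{\eta_t}\subset\mathbb R^k$ into its $2^k$ closed orthants $O$. Call $\Xi(O)$ a *cell* if it lies in the face. The vertices also count as cells, for each patch.

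By (1) and $\gamma_{\rm fix}\ge\gamma_{\rm b}$, each cell is drawn with probability at least
$$cT^{-n/2}e^{-\gamma_{\rm fix}t}\eta_t^{n-1}\ge cT^{-5n/2}r^{(n-1)/2}e^{-\gamma_{\rm fix}T}.$$
The logarithm of the number of cells is at most $C(T+\log\frac1r)$. By a union bound, every cell contains a sample with probability at least $1-\delta$. Assume this event.

*Interpolation.* Fix $t$ and a patch $\psi$. We show by induction on $k$ that
$$\|g\circ\varphi_t\circ\psi\|\le C_kT\eta_t^2\quad\text{on every }k\text{-face}.\tag{12}$$
Vertices are sampled, which settles $k=0$.

Let $z_0$ be a net point of a $k$-face. Each $\Xi(O)$ is connected and contains $z_0$. So it is a cell or it meets the relative boundary of the face. In both cases there is $\zeta_O\in O$ such that $y_O=\varphi_t(\psi(\Xi(\zeta_O)))$ satisfies $\|g(y_O)\|\le CT\eta_t^2$.

No linear functional is positive on all the $\zeta_O$, so $\sum_O\alpha_O\zeta_O=0$ for some convex weights $\alpha_O$. With $y=\varphi_t(\psi(z_0))$, (2) gives
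$$\|y_O-y\|\le2\eta_t,\qquad\Big\|\sum_O\alpha_Oy_O-y\Big\|\le CT\eta_t^2 .$$
Since $Dg$ is bounded and Lipschitz, Taylor expansion at $y$ gives $\|g(y)-\sum_O\alpha_Og(y_O)\|\le CT\eta_t^2$. This proves (12) on the net. It extends to the face because $g\circ\varphi_t\circ\psi$ is $Ce^{\mu t}$-Lipschitz and $e^{\mu t}\eta_0^2=\eta_t^2$.

*Conclusion.* For $x\in\partial S_0$, telescoping gives
$$\|\varphi_T'(x)-\varphi_T(x)\|\le\sum_{t<T}e^{\mu(T-t-1)}\|g(\varphi_t(x))\|\le Cc_1^2r\le r.$$
Apply Lemma 3. ∎

*Proof of Corollary 1.* We claim that for every $y\in S_T$, an endpoint falls in $\mathcal B_r(y)$ with probability at least $\pi(r)=cT^{-5n/2}r^ne^{-\gamma_{\rm fix}T}$.

If $\mathcal B_{r/2}(y)\subseteq S_T$, the claim follows from the uniform part of the law, because $\det D\varphi_T\le e^{T\sum_i\mu_i}\le e^{\gamma_{\rm s}T}$.

Otherwise $\mathcal B_{r/2}(y)$ meets $\partial S_T$. As $\varphi_T$ is open, this ball contains a point $\varphi_T(\psi(z_0))$ with $z_0$ in the cube. If $z_0$ is a vertex, it is an atom of the law. If not, apply Lemma 1 on the smallest face containing $z_0$. Restrict the chart to radius $crT^{-2}$, so that endpoints move by at most $r/(2n)$. If its image lies in the face, (1) proves the claim. Otherwise the image meets a face of lower dimension, and we repeat from a point of intersection. This happens at most $n-1$ times.

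A maximal subset of $S_T$ with mutual distances greater than $2r/3$ has at most $1/\pi(r/3)$ points. With probability at least $1-\delta$, each of them has an endpoint within $r/3$. ∎

### D. Upper Bound for Adaptive Designs

*Proof of Theorem 2.* Let $\tau=T/B$, and let $\Sigma$ be a finite $\frac r8e^{-\mu T}$-net of $\partial S_0$. For a large constant $C_1$ put
$$\varepsilon_j=\tfrac r8\,C_1^{\,j-B}e^{-\mu(T-j\tau+2\tau)},\qquad b_j^2=e^{-\mu\tau}\varepsilon_j .$$
For $j<B$ we have $\varepsilon_j\le b_j\le e^{-2\mu\tau}$. The scheme maintains predictions $f_j:\Sigma\to\mathbb R^n$ with $\|f_j-\varphi_{j\tau}\|\le\varepsilon_j$, starting from $f_0(x)=x$. Round $j=0,\dots,B-1$ has three steps.

1. Choose a maximal set of centers in $\Sigma$ whose predictions are more than $4b_j$ apart. Group each point of $\Sigma$ with a center whose prediction is within $4b_j$ of its own.
2. In each group, choose at most $n+1$ points $x_i$ whose predictions span a simplex of maximal volume in the affine hull of the group's predictions. By Cramer's rule, every $x$ in the group has $f_j(x)=\sum_i\alpha_if_j(x_i)$ with $\sum_i\alpha_i=1$ and $|\alpha_i|\le1$.
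3. Simulate from the $x_i$, and set $f_{j+1}(x)=\sum_i\alpha_i\varphi_{(j+1)\tau}(x_i)$.

Write $y=\varphi_{j\tau}(x)$ and $y_i=\varphi_{j\tau}(x_i)$. Then $\|y_i-y\|\le10b_j$ and $\|\sum_i\alpha_iy_i-y\|\le(n+2)\varepsilon_j$. Expanding $\varphi_\tau$ at $y$ and using (5) gives
$$\|f_{j+1}(x)-\varphi_\tau(y)\|\le(n+2)e^{\mu\tau}\varepsilon_j+Ce^{2\mu\tau}b_j^2\le C_1e^{\mu\tau}\varepsilon_j=\varepsilon_{j+1}.$$

The true positions of the centers at time $j\tau$ are more than $2b_j$ apart. By Lemma 2, round $j$ therefore uses at most
$$(n+1)C^{j+1}e^{\gamma_{\rm s}j\tau}b_j^{1-n}\le C^Br^{-(n-1)/2}e^{\gamma_{\rm s}j\tau+\gamma_{\rm b}(T-j\tau+3\tau)}$$
trajectories. Summing over $j$ gives the stated budget.

Finally, select $F'\in\mathscr F_0$ with $\|\varphi_T'-f_B\|\le r/4$ on $\Sigma$. This is possible because $\varepsilon_B\le r/8$. Then $\|\varphi_T'-\varphi_T\|\le r$ on $\partial S_0$, and Lemma 3 applies. ∎

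### E. Lower Bounds

Call a Borel set $V$ a *hiding place* for a pair of fields in $\mathscr F$ if their reachable sets are more than $2r$ apart in $d_H$, while their trajectories from $S_0\setminus V$ agree on $[0,T]$.

**Lemma 5 (Testing).** If $J$ pairs have disjoint hiding places, then $N_{\rm fix}\ge(1-2\delta)J$. If the pairs also share their first field, then $N_{\rm ad}\ge(1-2\delta)J$.

*Proof.* Consider the initial states of a fixed scheme, or those of an adaptive scheme run on the shared field. Some hiding place contains one of them with probability at most $N/J$. Run the scheme on both fields of that pair with the same random seed. If the hiding place is missed, the two outputs agree, so one of them is wrong. Hence $2\delta\ge1-N/J$. ∎

Fix $\epsilon\in(0,\mu)$, and let $a_i=\mu_i-\epsilon$ and $A=\operatorname{diag}(a_i)$. By Weyl's inequality, a smooth field belongs to $\mathscr F$ if, at every point, $\|D^2F\|\le M$ and $DF$ is within $\epsilon$ of a diagonal matrix $\preceq A$. From now on $T$ is large, and constants may also depend on $\epsilon$ and $r$.

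**Lemma 6 (Hiding at a tip).** Let $x^*\in\partial S_0$, and let $u_1,\dots,u_n$ be an orthonormal basis with $u_1$ an outer normal at $x^*$. Put $w_i=Ce^{-\max\{a_i,a_1/2\}T}$. Then the box
$$\{x:|\langle x-x^*,u_i\rangle|\le w_i\text{ for all }i\}$$
is a hiding place for some pair. The constant and the threshold on $T$ do not depend on $x^*$ or the basis.

*Proof.* The family is invariant under rigid motions, so take $x^*=0$ and $u_i=e_i$. Write $x=(x_1,x')$. Then $S_0\subseteq\mathcal B_R\cap\{x_1\le0\}$ with $R=\operatorname{diam}S_0$.

*Bending.* Let $Z$ be a smooth field supported in $\mathcal B_{R+2}$ and equal to $-\|x'\|^2e_1$ on $\mathcal B_{R+1}$. Let $h$ be its time-$\eta$ map. Then $h$ is the identity outside $\mathcal B_{R+2}$, and $h\to\mathrm{id}$ in $C^3$ as $\eta\to0$. For small $\eta>0$,
$$h_1(x)=x_1-\eta\|x'\|^2,\qquad\|h(x)-x\|\le C\|x\|^2\qquad(x\in\mathcal B_R).\tag{13}$$

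*The late change.* Let $G=\chi e_1$, where $\chi\ge0$ is smooth and supported in the interior of $\mathcal B_{1/2}(e_1)$, with $\chi(e_1)>0$ and $\|DG\|\le\epsilon$. In time $\tau=(\log2)/a_1$, the field $Ay$ moves $e_1/2$ to $e_1$. By variation of constants, $Ay+G(y)$ moves it to $(1+\Delta)e_1$, where
$$\Delta=\int_0^\tau e^{a_1(\tau-t)}\chi(y(t))\,dt.$$
We have $\Delta>0$, because $\Delta=0$ would force $y(\tau)=e_1$ and $\chi(y(\tau))=0$. Put $G_\varrho(y)=\varrho G(y/\varrho)$. Choose $\varrho>2(R+3)$ so large that $\varrho\Delta>2r$ and $\|D^2G_\varrho\|\le M$.

*The pair.* Let $\sigma=\varrho e^{-a_1T}\le1$ and $H=h+\sigma e_1$, and define
$$F^0=(DH)^{-1}AH,\qquad F^1=(DH)^{-1}(AH+G_\varrho\circ H).$$
On $\mathcal B_{R+2}$ the term $G_\varrho\circ H$ vanishes, and both fields tend to $A(x+\sigma e_1)$ in $C^2$ as $\eta\to0$, uniformly in $\sigma\le1$. Outside this ball $H$ is a translation. So both fields lie in $\mathscr F$ for some $\eta>0$ independent of $T$.

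On $S_0$ we have $H_1\le\sigma$. The reachable set of $F^0$ therefore lies in $\{H_1\le\varrho\}\subseteq\{x_1\le\varrho-\sigma\}$. Under $F^1$ the origin reaches $x_1=\varrho(1+\Delta)-\sigma$. Thus the reachable sets are more than $2r$ apart.

If the two trajectories from $x\in S_0$ differ, then $e^{At}H(x)\in\mathcal B_{\varrho/2}(\varrho e_1)$ for some $t\le T$. The first coordinate forces $t\ge T-\tau$ and $H_1(x)>0$. By (13), $|x_1|\le\sigma$ and $\|x'\|^2\le\sigma/\eta$. For $i\ge2$ we also get $|H_i(x)|\le Ce^{-a_iT}$, and hence $|x_i|\le Ce^{-a_iT}+C\sigma\le Ce^{-a_iT}$. So $x$ lies in the box. ∎

*The tip rate.* At any boundary point choose an outer unit normal $u_1$. For $i=n,\dots,2$ choose a unit vector $u_i$ orthogonal to $u_1$, to $u_{i+1},\dots,u_n$, and to $e_2,\dots,e_{i-1}$. These are $n-1$ linear conditions. Since $w_1\le\dots\le w_n$, points of the resulting box satisfy $|x_j-x_j^*|\le nw_j$ for $j\ge2$.

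Take boundary points over a grid with spacings $3nw_j$ in the projection of $S_0$ onto the coordinates $2,\dots,n$. Their boxes are disjoint, so Lemma 5 gives
$$N_{\rm fix}\ge c(1-2\delta)e^{(\gamma_{\rm t}-n\epsilon)T}.\tag{14}$$

Adaptive bounds require a shared first field. We obtain it from time-dependent shears, made autonomous by a fast drift.

Write $x=(s,z)$, where $s$ is one coordinate $x_i$, and let $A'$ be the block of $A$ acting on $z$. Let $a(t)\le a_i$ be smooth on $[0,T]$ and constant near each end, and put $\lambda(t)=\exp\int_0^ta$. Let $\chi\in C_c^\infty(0,T)$ have integral one.

**Lemma 7 (Hiding in a shear).** Let $\omega_0,\dots,\omega_J\in C_c^\infty(\mathbb R^{n-1})$ be such that the functions $\omega_j-\omega_0$, $j\ge1$, have disjoint supports. Suppose that:

1. each $u_j(t,z)=\chi(t)\lambda(t)\,\omega_j(e^{-A't}z)$ satisfies $\|D_zu_j\|\le\epsilon/2$ and $\|D_z^2u_j\|\le M/2$;
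2. the images $S^j$ of $S_0$ under $(s,z)\mapsto\big(\lambda(T)(s+\omega_j(z)),e^{A'T}z\big)$ satisfy $d_H(S^0,S^j)>2r$ for $j\ge1$.

Then $N_{\rm ad}\ge(1-2\delta)J$.

*Proof.* Put $\bar s(t)=\int_0^t\lambda$. Define $v(\bar s(t))=\lambda(t)$ and $U_j(\bar s(t),z)=u_j(t,z)$. Extend $v$ affinely and $U_j$ by zero. Both extensions are smooth, and $v'(\bar s(t))=a(t)$. For large $W$ consider
$$F^j(s,z)=\big(Wv(s/W)+U_j(s/W,z),\ A'z\big).$$
The $s$-derivative of the first component is $v'+O(1/W)$, and its second derivatives involving $s$ are $O(1/W)$. Here $T$ is fixed while $W\to\infty$. Hence $F^j\in\mathscr F$ for large $W$.

Uniformly over initial states in $S_0$, the function $y(t)=s(t)-W\bar s(t)$ converges to the solution of $\dot y=a(t)y+u_j(t,z(t))$. That solution ends at $\lambda(T)(s(0)+\omega_j(z(0)))$. Up to a common translation, the reachable sets therefore converge to the $S^j$.

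Choose disjoint open neighborhoods $V_j$ of the supports of $\omega_j-\omega_0$. The set
$$\{(\bar s(t),e^{A't}z):t\in[0,T],\ (s,z)\in S_0,\ z\notin V_j\}$$
is compact and disjoint from the support of $U_j-U_0$. Along trajectories of $F^0$, $s(t)/W\to\bar s(t)$ uniformly. So for large $W$, the set $\{z\in V_j\}$ is a hiding place for $(F^0,F^j)$. Apply Lemma 5. ∎

Fix a smooth function $\beta$ supported in the unit ball of $\mathbb R^{n-1}$ with $\beta(0)=1$.

*The stretching rate.* Take $s=x_n$ and $a\equiv a_n$. Let $\chi$ be a translate of a fixed function, supported in $(T-1,T)$. Fix a closed cube $Q$ in the interior of the projection of $S_0$ onto $z$. Over $Q$, the upper boundary of $S_0$ has supporting hyperplanes of slope at most some $K$. Because $a_n\le a_i$ for all $i$, their images under $e^{AT}$ also have slope at most $K$. For $z_j\in Q$ set
$$\omega_0=0,\qquad\omega_j(z)=3r\sqrt{1+K^2}\;e^{-a_nT}\beta\big(e^{A'T}(z-z_j)/\varrho\big).$$
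Condition 1 holds for a large $\varrho$ independent of $T$. The upper boundary point over $z_j$ ends at distance at least $3r$ from $S^0$, which gives condition 2. The supports lie in boxes with half-sides $\varrho e^{-a_iT}$, so at least $c\prod_{i<n}\max\{1,e^{a_iT}\}$ of them can be made disjoint. Thus
$$N_{\rm ad}\ge c(1-2\delta)e^{(\gamma_{\rm s}-n\epsilon)T}.\tag{15}$$

*The bump rate.* Move a smooth boundary point to the origin, with outer normal $e_1$, and take $s=x_1$. Near the origin the boundary is the graph of a smooth nonpositive function. Multiplying it by a cutoff gives $\phi\in C_c^\infty$ such that $S_0\subseteq\{s\le\phi(z)\}$, and $(\phi(z),z)\in S_0$ for all $z$ in a cube $Q$.

Fix $\chi$ supported in $(1,2)$. Given $\lambda_0\in(0,1)$, lower $a$ below $a_1$ inside $(0,1)$ so that $\lambda(t)=\lambda_0e^{a_1t}$ for $t\ge1$. With $w^2=3r/\lambda(T)$ and $z_j\in Q$, set
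$$\omega_0=-\phi,\qquad\omega_j(z)=-\phi(z)+w^2\beta\big((z-z_j)/w\big).$$
These functions are uniformly bounded in $C^2$ for $w\le1$. So condition 1 holds for a small $\lambda_0$ independent of $T$. We have $S^0\subseteq\{s\le0\}$, while $S^j$ reaches $s=3r$, which gives condition 2. At least $cw^{1-n}$ supports can be made disjoint, so
$$N_{\rm ad}\ge c(1-2\delta)e^{(\gamma_{\rm b}-n\epsilon)T}.\tag{16}$$

*Proof of Theorem 3.* Combine (14)–(16) with $N_{\rm fix}\ge N_{\rm ad}$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

### F. Hamiltonian Systems

*Proof of Corollary 3.* The symmetric part of a Hamiltonian matrix is Hamiltonian, so its eigenvalues come in opposite pairs. The family is therefore contained in $\mathscr F$ with $d$ rates $\mu$ and $d$ rates $-\mu$. For these rates,
$$\gamma_{\rm s}=d\mu,\qquad\gamma_{\rm b}=(d-\tfrac12)\mu,\qquad\gamma_{\rm t}=(\tfrac{3d}2-1)\mu.$$
Theorems 1 and 2 give the upper bounds. It remains to prove (14) and (15) with Hamiltonian fields.

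Let $x_{n+1-i}$ be the momentum conjugate to $x_i$ for $i\le d$, and take $a_i=-a_{n+1-i}=\mu-\epsilon$. Then $A$ is Hamiltonian, and $\|DF-A\|\le\epsilon$ implies the one-sided bound $\mu$.

For (14), modify Lemma 6 in two places. Let $G$ be the Hamiltonian field of $x_n\chi(x)$, with $\chi$ scaled so that $\|DG\|\le\epsilon$. It still equals $\chi e_1$ on the $x_1$-axis. Let $Z$ be the Hamiltonian field of a cutoff of
$$-x_n\Big(\tfrac13x_n^2+\sum_{1<i<n}x_i^2\Big).$$
On $\mathcal B_{R+1}$ it conserves $\|x'\|$ and has first component $-\|x'\|^2$, so (13) holds. The map $H$ is symplectic, so $F^0$ and $F^1$ are Hamiltonian, and the rest of that proof is unchanged. A unitary change of coordinates makes $e_1$ the outer normal of a facet. Translating the box along this facet gives (14).

For (15), the shared field $Ax+We_n$ is already Hamiltonian. Define $\xi_j$ by letting $\xi_j(\bar s(t))$ be the first coordinate of $e^{A't}z_j$. Replace the perturbation $U_j(x_n/W,z)e_n$ by the Hamiltonian field of
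$$-\big(x_1-\xi_j(x_n/W)\big)\,U_j(x_n/W,z).$$
The support does not grow, and $|x_1-\xi_j|=O(\varrho)$ on it. All terms involving an $x_n$-derivative vanish as $W\to\infty$. The remaining first and second derivatives of the new field are $O(1/\varrho)$, uniformly in $T$. In the limit, the new field equals $u_je_n$ along $z=e^{A't}z_j$. The boundary point over $z_j$ is therefore displaced as before, and the proof of Lemma 7 gives (15). ∎
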